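# ONE GAIN SOLVABLE, TWO UNCOMPUTABLE: INSTABILITY THRESHOLDS OF LINEAR FLEETS WITH RANDOM COUPLING GAINS AND LATE BROADCASTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that share infrastructure can offset their effect on one another if they hear their peers' actions in time. We ask how strong a coupling they can withstand when its gains drift and the broadcasts arrive late. Our model is linear and has no additive noise. Each agent measures and corrects its own scalar action, the initial state is common knowledge, and $r$ coupling gains are redrawn independently and uniformly at every step. The instability threshold is the supremum of the severities at which some policy, possibly nonlinear and randomised, achieves mean-square stability. We prove that it is computable exactly when the broadcasts are on time or $r\le1$. In these cases a Riccati-type inequality determines it, and for rational couplings it is algebraic or infinite. With two gains and one step of delay, even at a fixed fleet size, no algorithm can tell a fleet that can be brought to rest at every severity from one that diverges almost surely under every policy. Moreover, every positive lower semicomputable real number is the threshold of a fleet with rational couplings, two gains and one step of delay. The hard instances have signed, directed couplings.

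## 1 INTRODUCTION

Inverters on a feeder, vehicles on a road network and actuators on a supply rail disturb one another through the medium they share, with a strength that varies with outside conditions. Anonymous (2027) call this interaction-mediated nonstationarity. Their wrapper, PACT, predicts each agent's disturbance from a declared layout and the peers' broadcast actions. On a linearised feeder they prove two contrasting facts. Exact prediction with trust $g$ multiplies the instability threshold by $1/(1-g)$ (their Proposition C.12), whereas a first-order observer of the agent's own residual lowers it (their Proposition D.4). They leave delayed and missing broadcasts to future work.

Both facts concern particular compensators. An operator who must decide whether to pay for faster communication needs the threshold of the *best* compensator under a given delay. We determine when this number can be computed from the layout.

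**Two obstacles to compensation.** We study the loop

$$x(t)=u(t)+d(t),\qquad d(t)=\sigma\Big(W_0+\sum_{m=1}^r\theta_m(t)W_m\Big)x(t-1). \tag{1}$$

Here $x_i$ is agent $i$'s executed action, $u_i$ its correction, $d_i$ the reaction caused by its peers, and $\sigma$ the severity. Drift in the gains $\theta_m$ makes part of each reaction unpredictable. Delay prevents an agent from seeing how that part affected the others. Drift alone leads to a Lyapunov inequality, and delay alone is removed by simulating the loop forward.

**Why existing tools do not settle the combination.** In linear-quadratic control with additive Gaussian noise, one step of delay is tractable, because the informativeness of a measurement does not depend on earlier corrections. In Eq. (1), agent $i$ measures one linear combination of the newest gains, with coefficients $(W_mx(t-1))_i$. The fleet's own actions therefore decide what each agent learns next.

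**Our approach.** With one gain, a single number reveals everything that is new, and the fleet can relay it at arbitrarily small cost. The problem then reduces to control with known input delays. With two gains, an agent that hears one combination of them can reproduce a second combination only if the second is a multiple of the first. This is a quadratic condition on the state. We combine such conditions so that the fleet can control its growth only by executing a given counter program.

**Contributions.**

1. **An exact solution** over all policies for one drifting gain and any delay, and for one step of delay when the gains act on disjoint groups of agents (Theorem 4.1).
2. **Undecidability with an infinite gap** for two gains, any positive delay and a fixed number of agents (Theorem 4.3). With the first result, this classifies every pair of delay and number of gains (Corollary 4.5).
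3. **A realisation theorem.** Every positive lower semicomputable real is the threshold of a rational layout with two gains, at every positive delay (Theorem 4.4). A single fleet can thus have an uncomputable threshold.

## 2 RELATED WORK

**Delayed sharing.** This information pattern was introduced by Witsenhausen (1971). For one step of delay, the problem with additive Gaussian noise has a linear solution (Sandell & Athans, 1974; Kurtaran & Sivan, 1974), and a separation theorem holds more generally (Varaiya & Walrand, 1978). Nayyar et al. (2011) give dynamic programs for longer delays. Like them, we condition on the common information. **Decentralised stabilisation.** For a known constant plant, fixed modes and their refinements decide stabilisability (Wang & Davison, 1973; Gong & Aldeen, 1997). Signalling through the plant, which our positive result uses, is central to that theory (Park & Sahai, 2013). **Random gains.** Centralised thresholds go back at least to Athans et al. (1977), and our zero-delay case is classical. Riccati-type criteria are known for input delay (Zhang et al., 2015) and for two controllers with prescribed nested information (Xu et al., 2022). In Theorem 4.1 the information is neither nested nor independent of the policy. **Hardness.** Several questions about matrix products are undecidable (Tsitsiklis & Blondel, 1997; Blondel & Tsitsiklis, 2000). The closest result known to us is the undecidability of stabilisation when the controller selects the system matrix (Jungers & Mason, 2017). Our control is additive, every coordinate is measured and actuated, and the hard instances become trivial without the delay. Static output feedback is NP-hard (Ahmadi et al., 2026), and finite-state decentralised problems with lasting private information can be undecidable (Pnueli & Rosner, 1990; Yin, 2026). Here information need stay private for only one step. **Techniques.** We take from Hochman & Meyerovitch (2010) the idea of realising a semicomputable number as a frequency enforced by a computation. The negative-moment argument in Section B.4 is a standard device for random walks (e.g. Eskin & Margulis, 2004).

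## 3 PROBLEM SETTING

We hold the host commands at zero, so that $x$ is the deviation from the operating point.

**Definition 3.1** (Medium and wrapper). A *medium* is a tuple $W=(W_0,\dots,W_r)$ of real $n\times n$ matrices with zero diagonal. The gains $\theta_m(t)$, $t\ge1$, are independent and uniform on $[-1,1]$. A *wrapper with delay* $h\in\{0,1,\dots,\infty\}$ chooses each $u_i(t)$ in Eq. (1) as a Borel function of

- the initial state $x(0)$ and a shared random seed independent of the gains;
- the agent's own actions $x_i(s)$, $s\le t-1$;
- all actions $x(s)$ and gains $\theta(s)$ with $s\le t-1-h$.

The zero diagonal makes a lone agent stationary. An agent can recompute its past corrections, so it knows its past reactions. PACT has $h=0$, and $h=\infty$ means that nothing is broadcast. We write $\mathcal F_t$ for the $\sigma$-algebra generated by the seed and $\theta(1),\dots,\theta(t)$.

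**Definition 3.2** (Threshold). The medium is *stabilisable* at severity $\sigma>0$ and delay $h$ if, for Lebesgue-almost every $x(0)$, some wrapper achieves $\sum_t\mathbb E\|x(t)\|^2<\infty$. The *threshold* $\sigma_c(W,h)\in(0,\infty]$ is the supremum of these $\sigma$.

The substitution

$$\big(x(t),u(t)\big)\longmapsto\big(\sigma^tx(t),\sigma^tu(t)\big) \tag{2}$$

is a bijection from the wrappers at severity 1 to those at severity $\sigma$. In particular, every severity below the threshold is stabilisable.

### 3.1 Three Solvable Cases

**(a) Timely broadcasts:** $h=0$, with any number of gains.

**(b) One driver:** $r\le1$, with any delay.

**(c) Separate zones:** $h=1$, and each agent has a nonzero row in at most one of $W_1,\dots,W_r$. The zones may be coupled arbitrarily.

## 4 THE THRESHOLD: EXACT SOLUTION AND UNCOMPUTABILITY

**How news of a gain spreads.** For a subspace $\mathcal V$, let $\operatorname{supp}\mathcal V$ be the set of coordinates that do not vanish on it. Let $\mathbb R^I$ be the space of vectors supported on $I$. For each $m\ge1$, start from $\mathcal V^m_0=\operatorname{range}W_m$ and $I^m_0=\emptyset$, and set

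$$I^m_{k+1}=\begin{cases}I^m_k\cup\operatorname{supp}\mathcal V^m_k,&k<h,\\ \{1,\dots,n\},&k\ge h,\end{cases}\qquad \mathcal V^m_{k+1}=W_0\mathcal V^m_k+\mathbb R^{I^m_{k+1}}. \tag{3}$$

In the three cases above, $I^m_k$ will be the set of agents that can respond to $\theta_m(t)$ at time $t+k$. Put $L=\min(h,n)+1$. For $Q\succeq0$, define $F_\sigma(Q)\succeq0$ by

$$x^\top F_\sigma(Q)x=\frac13\sum_{m=1}^r\min\Big\{\sum_{k=0}^{L-1}v_k^\top Qv_k:\ v_0=\sigma W_mx,\ \ v_k-\sigma W_0v_{k-1}\in\mathbb R^{I^m_k}\ (1\le k<L)\Big\}. \tag{4}$$

Each minimum is a finite-horizon linear-quadratic problem, with a minimiser that is linear in $x$.

**Theorem 4.1** (Exact threshold). In cases (a), (b) and (c), the medium is stabilisable at severity $\sigma$ if and only if $F_\sigma(Q)\prec Q$ for some $Q\succ0$. For rational $W$, the threshold in these cases is algebraic or infinite, and an algorithm finds it exactly.

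**Corollary 4.2** (A driver that scales the whole coupling). Let $d(t)=-\sigma A(t)Gx(t-1)$, with $A(t)$ independent and uniform on $[0,1]$. Then $\sigma_c=\sqrt{12}/\rho(G)$ at every delay, where $\rho$ is the spectral radius.

In this idealised setting each affected agent reads the driver from its own reaction and simulates its peers. With a second gain, one reaction no longer suffices.

**Trust schedules.** A simple wrapper that uses no broadcast is

$$u_i(1)=0,\qquad u_i(t)=\kappa_i(t)\,d_i(t-1)\quad(t\ge2), \tag{5}$$

with deterministic numbers $\kappa_i(t)$. We call it a *schedule*. It compensates the agent's last residual with a time-varying trust of either sign.

**Theorem 4.3** (Undecidability). There are an integer $n_0$, an undecidable set $\mathcal H\subset\mathbb N$, and an algorithm that maps each $N\in\mathbb N$ to an integer medium with $n_0$ agents and $r=2$, such that the following hold.

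**(i)** At delay 0 the threshold is infinite, for every $N$.

**(ii)** If $N\in\mathcal H$, then at every severity some schedule makes $x(t)=0$ from a fixed time on, for all initial states and all gain sequences.

**(iii)** If $N\notin\mathcal H$, then for all $h\ge1$, all $\sigma\ge1$, all $x(0)$ outside one coordinate hyperplane and every wrapper, almost surely $\|x(2k)\|\ge2^k$ for all large $k$.

Hence, for each $h\ge1$, no algorithm distinguishes $\sigma_c=\infty$ from $\sigma_c\le1$. For $h\ge2$ this remains true when the two gains act on separate zones.

Part (ii) holds on every path and part (iii) almost surely. The conclusion is therefore the same for stability in the worst case, in mean square or in probability, and for any class of wrappers that contains the schedules. The last sentence shows that case (c) cannot be extended to longer delays.

**Which numbers occur.** A real number is *lower semicomputable* if it is the limit of a computable nondecreasing sequence of rationals. An uncomputable example is $\sum_{N\in\mathcal K}4^{-N}$, where $\mathcal K$ is the halting set.

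**Theorem 4.4** (Realisation). For every lower semicomputable $\sigma^\star>0$ there is a rational medium $W$ with $r=2$ such that $\sigma_c(W,0)=\infty$ and $\sigma_c(W,h)=\sigma^\star$ for all $1\le h\le\infty$.

**Corollary 4.5** (Classification). Fix $r$ and $h$. There is an algorithm that approximates $1/\sigma_c(W,h)$ to any requested accuracy, for all rational media with $r$ gains, if and only if $h=0$ or $r\le1$.

**How the hard media work.** A configuration $c$ of a counter program is stored as the direction of the vector $(1,\sqrt c,c)$. In each round this vector is multiplied by a fresh gain, and the agents propose the next configuration. An illegal proposal creates a disturbance that no agent can predict, and this disturbance restarts the program.

The main difficulty is that every coordinate is actuated, so the agents can add any vector to the stored one. They must, however, choose it before they learn the fresh gain. The stored vectors lie on a cone whose only lines pass through the origin. Thus, for all but a few values of the gain, an added vector either leaves the configuration nearly unchanged or causes a restart (Lemma B.4).

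## 5 LIMITATIONS AND FUTURE WORK

The hard media are directed, have entries of both signs and rely on exact cancellations. We claim no hardness for radial feeders, or for symmetric, nonnegative or generic layouts. Our gains are independent over time, unlike the periodic drivers in PACT's benchmarks. The wrappers of Theorem 4.1 use a known initial state and exact measurements of small signals, and we have not bounded their sensitivity to noise. In particular, Corollary 4.2 does not cover hosts with private commands. We have not minimised $n_0$, nor proved that every threshold is lower semicomputable.

## 6 CONCLUSION

In the linear model studied here, the number of drifting gains decides whether the effect of late broadcasts can be computed. With one gain, a matrix inequality gives the threshold at every delay. With two gains and any positive delay, no algorithm can even tell whether it is finite. A complete stability test for compensation under delay must therefore restrict the layout or the drift.

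## A INSTANCE DETAILS

**Counter programs.** A program has configurations $c\in\mathbb N^J$, where $0\in\mathbb N$, a start $c^\circ$ whose entries are perfect squares, and a finite set $E$ of instructions. An instruction $e$ has

- a *guard*, which is a list of equations $c_j=g$ with integer $g$;
- an *increment* $\delta_e\in\mathbb Z^J$;
- a *weight* $a_e\in\{0,1,2\}$, with $\delta_e=0$ if $a_e=0$.

It is *enabled* at $c$ if its guard holds and $c+\delta_e\in\mathbb N^J$, and it then leads to $c+\delta_e$. Every program includes the instruction *wait*, with guard $c=c^\circ$, increment 0 and weight 2. A *run* $\pi$ is a sequence of instructions enabled in turn from $c^\circ$. A finite run has length $|\pi|$ and weight $a(\pi)$, the product of the weights of its instructions.

One coordinate can hold a control state, so these programs include ordinary counter machines. We use the fact that counter machines compute every partial recursive function (Minsky, 1967).

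**Blocks.** A block is a vector $v=(v_0,v_1,\dots,v_J,\bar v_1,\dots,\bar v_J)$. The code of a configuration is the block $\nu(c)=(1,\sqrt{c_1},\dots,\sqrt{c_J},c_1,\dots,c_J)$.

**Channels.** A channel consists of three agents $A,A',Z$. At severity 1 their reactions are

$$d_A(t)=d_{A'}(t)=s(t),\qquad d_Z(t)=x_A(t-1).$$

The *input* $s(t)$ is $\theta_1(t)$ times a linear form in $x(t-1)$, plus $\theta_2(t)$ times another. The channel's *echo* is $x_Z$ and its *reply* is $x_{A'}-x_A$. The links from $A$ to $Z$ make up $W_0$, and the inputs make up $W_1$ and $W_2$.

**Registers.** Fix a program and an integer $\Gamma\ge1$. The registers are two blocks $p$ and $y$, a selector $q_e$ for each instruction, and two scalars $z_l,w_l$ for each of the tests $l=1,\dots,\Lambda$ listed below. Each scalar register has its own channel, except that $z_l$ has two. Inputs are evaluated on the registers of the previous step.

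| Register | Read as | Channel input |
|---|---|---|
| $p$ | echoes | $\theta_1y+\theta_2w_\Lambda\,\nu(c^\circ)$, coordinate by coordinate |
| $y_0$ | reply | $\theta_1\sum_ea_eq_e+\theta_2w_\Lambda$ |
| $y_j,\ \bar y_j\ (j\ge1),\ q_e$ | replies | $\theta_1y_0+\theta_2w_\Lambda$ |
| $z_l$ | echo of the first channel minus reply of the second | $\langle\theta,\alpha'_l\rangle$ for the first, $\langle\theta,\alpha_l\rangle$ for the second |
| $w_l$ | echo | $2\theta_1w_{l-1}+6\Gamma\theta_2z_l$, with $w_0=0$ |

The block $p$ holds the current configuration and $y$ the proposed next one. The $z_l$ record failed tests, and the $w_l$ carry these failures to the restart.

**Tests.** A test is a pair $\alpha_l,\alpha'_l$ of vectors in $\mathbb R^2$ that depend linearly on $(p,y,q)$. Its *defect* is $D_l=\operatorname{dist}(\alpha'_l,\mathbb R\alpha_l)$, which equals $|\det(\alpha_l,\alpha'_l)|/\|\alpha_l\|$ when $\alpha_l\ne0$. Put $D=\max_lD_l$. There are three kinds.

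1. *Curve tests:* $\alpha=(v_0,v_j)$ and $\alpha'=(v_j,\bar v_j)$, for $v\in\{p,y\}$ and $1\le j\le J$.
2. *Sum test:* $\alpha=(0,0)$ and $\alpha'=(p_0-\sum_eq_e,\,0)$.
3. *Instruction tests:* $\alpha=(q_e,f)$ and $\alpha'=(q_e,0)$, for each $e$ and each form $f$ among

$$y_0-a_ep_0,\qquad \bar y_j-a_e(\bar p_j+\delta_{e,j}p_0)\ \ (1\le j\le J),\qquad \bar p_j-gp_0\ \ (c_j=g\text{ in the guard of }e). \tag{6}$$

We call the result the *compiled medium*. Its entries are integers. Its diagonals are zero because no channel's input involves that channel's own agents.

## B PROOFS

Section B.1 treats the solvable cases. Sections B.2 and B.3 give four lemmas on the compiled medium at severity 1, from which Sections B.4 and B.5 derive the remaining results. Norms are Euclidean.

### B.1 The solvable cases

*Proof of Theorem 4.1.* Fix $m$, drop it from the notation, and put $\mathcal U_k=\mathcal V_0+\dots+\mathcal V_k$. We first check that

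$$\operatorname{supp}\mathcal V_L\subseteq I_L. \tag{7}$$

If $h\le n$, then $I_L$ contains every agent. Otherwise, for $k\le n$ we have $I_{k+1}=\operatorname{supp}\mathcal U_k$ and $\mathcal U_{k+1}=\mathcal V_0+W_0\mathcal U_k+\mathbb R^{\operatorname{supp}\mathcal U_k}$. This increasing chain of subspaces is constant once two consecutive terms agree. Hence $\mathcal U_{n+1}=\mathcal U_n$, which gives Eq. (7).

*Necessity.* Take a wrapper of finite cost and write $S(Q)=\sum_{t\ge0}\mathbb E\,x(t)^\top Qx(t)$. The operators

$$\Pi_{s,m}=\mathbb E[\,\cdot\mid\mathcal F_{s-1},\theta_m(s)]-\mathbb E[\,\cdot\mid\mathcal F_{s-1}],\qquad s\ge1,$$

are mutually orthogonal projections in $L^2$. We claim that

$$\Pi_{s,m}u(s+k)\in\mathbb R^{I^m_k}\qquad(k\ge1). \tag{8}$$

In case (a) there is nothing to prove. In case (c) only $k=1$ matters. If $i\notin I^m_1$, then $x_i(s)$ does not involve $\theta_m(s)$, and so neither does $u_i(s+1)$.

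In case (b), compare two trajectories with the same seed and the same gains before time $s$. We show by induction that their differences satisfy $\Delta u(s+k)\in\mathbb R^{I_k}$ and $\Delta x(s+k)\in\mathcal U_k$. This is clear for $k=0$. If $i\notin I_{k+1}$, then $k<h$, so the broadcasts available at time $s+k+1$ agree. Agent $i$'s own histories also agree, because $\operatorname{supp}\mathcal U_k\subseteq I_{k+1}$. Thus $\Delta u_i(s+k+1)=0$, and

$$\Delta x(s+k+1)\in\mathbb R^{I_{k+1}}+W_0\mathcal U_k+\mathcal V_0\subseteq\mathcal U_{k+1}.$$

It follows that $u_i(s+k)$ is $\mathcal F_{s-1}$-measurable for $i\notin I_k$, which proves Eq. (8).

Put $v_k=\Pi_{s,m}x(s+k)$. Then $v_0=\sigma\theta_m(s)W_mx(s-1)$. Later gains are centred and independent of their past, so $v_k-\sigma W_0v_{k-1}=\Pi_{s,m}u(s+k)$. By Eq. (8), the sequence $(v_k)$ is feasible for the $m$-th minimum in Eq. (4) at the point $\theta_m(s)x(s-1)$. Sum over $s$ and $m$, and use $\mathbb E\theta_m^2=1/3$ and Bessel's inequality. This gives

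$$S(Q)\ge x(0)^\top Qx(0)+S(F_\sigma(Q)).$$

Let $Q_0=I$ and $Q_{j+1}=I+F_\sigma(Q_j)$. This sequence increases because $F_\sigma$ is monotone. Therefore

$$S(Q_j)\le S(Q_{j+1})\le S(I)+S(Q_j)-x(0)^\top Q_jx(0).$$

So $x(0)^\top Q_jx(0)$ is bounded in $j$ for almost every $x(0)$, and $Q_j$ converges. For large $j$ we have $Q_{j+1}-Q_j\prec I$, that is, $F_\sigma(Q_j)\prec Q_j$.

*Sufficiency.* Let $F_\sigma(Q)\prec Q$. Write the minimisers in Eq. (4) as $v_k=\Phi^m_kx$. Put $\Phi^m_L=0$ and $U^m_k=\Phi^m_k-\sigma W_0\Phi^m_{k-1}$ for $1\le k\le L$. The nonzero rows of $U^m_k$ lie in $I^m_k$; for $k=L$ this follows from Eq. (7).

For $k<L$ and $i\in\operatorname{supp}\mathcal V^m_k$, row $i$ of $\Phi^m_k$ is an affine function of the permitted entries of $U^m_1,\dots,U^m_k$. By Eq. (3), this function is not identically zero. After a small perturbation of these entries, with $U^m_L$ recomputed, all such rows are nonzero and

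$$\frac13\sum_{m,k}(\Phi^m_k)^\top Q\,\Phi^m_k\preceq\mu Q\quad\text{for some }\mu<1.$$

Let $b(0)=x(0)$, and take deterministic vectors with $\|b(t)\|\le2^{-t}$ for $t\ge1$. Omitting terms whose gain has a time index below 1, set

$$u(t)=b(t)-\sigma W_0b(t-1)+\sum_m\sum_{k=1}^{L}\theta_m(t-k)\,U^m_kx(t-k-1). \tag{9}$$

Induction on $t$ gives

$$x(t)=b(t)+\sum_m\sum_{k=0}^{L-1}\theta_m(t-k)\,\Phi^m_kx(t-k-1). \tag{10}$$

The terms of Eq. (10) are orthogonal in $L^2$. The partial sums $S_T$ of $S(Q)$ therefore satisfy $S_T\le\sum_tb(t)^\top Qb(t)+\mu S_T$, and the cost is finite.

It remains to show that the agents can evaluate Eq. (9). We first arrange that, almost surely, no nonzero row of any $\Phi^m_k$ annihilates any $x(t)$. For $t=0$ this excludes finitely many hyperplanes of initial states. For $t\ge1$, the law of $x(t)-b(t)$ is fixed by the earlier choices, and a real random variable has at most countably many atoms. So $b(t)$ need only avoid countably many hyperplanes.

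In case (a), everything in Eq. (9) has been broadcast. In case (c), an agent in zone $m$ lacks only $\theta_m(t-1)$. This is the only unknown in its row of Eq. (10) at time $t-1$, and its coefficient is nonzero. An agent in no zone lacks nothing.

In case (b), an agent outside $I_L$ needs only $b$. For $i\in I_L$, let $k_i$ be the least $k$ with $i\in I_k$. It suffices that at time $t$ agent $i$ knows the gains up to time $t-k_i$, since they determine the states up to that time. If $k_i=h+1$, they have been broadcast. Otherwise row $i$ of $\Phi_k$ is zero for $k<k_i-1$ and nonzero for $k=k_i-1$. Then $x_i(t-1)$ is affine in $\theta(t-k_i)$ with nonzero slope, and both coefficients depend only on earlier gains. By induction on $t$, the agent can solve for $\theta(t-k_i)$.

*Computation.* For rational $W$ the sets in Eq. (3) are computable, and the criterion is a first-order formula over the reals in the variable $\sigma$. Effective quantifier elimination (Tarski, 1951) describes its solution set as a finite union of intervals with algebraic or infinite endpoints. □

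*Proof of Corollary 4.2.* Here $W_0=W_1=-G/2$. Since $\operatorname{range}W_0\subseteq\mathbb R^{I_1}$, the minimum in Eq. (4) has $v_k=0$ for $k\ge1$. Thus $F_\sigma(Q)=\sigma^2G^\top QG/12$. By the discrete Lyapunov theorem, the criterion holds exactly when $\sigma\rho(G)<\sqrt{12}$. □

### B.2 Rounds of the compiled medium

At delay 0, the correction $u(t)=-\sigma W_0x(t-1)$ makes every echo and reply vanish for $t\ge1$. Then $x(t)=0$ for $t\ge2$. Hence every compiled medium, and every multiple of one, has $\sigma_c(W,0)=\infty$.

From now on $h\ge1$ and $\sigma=1$. A *round* leads from the registers at time $t$ to those at time $t+2$. Its gains are $\theta=\theta(t+1)$.

**Lemma B.1** (What a wrapper can do in a round). Conditionally on $\mathcal F_t$, each echo at time $t+2$ is the channel's input $s(t+1)$ plus a constant. Each reply at time $t+2$ is a function of the channel's input $s(t+1)$.

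*Proof.* The corrections at time $t+1$ and the broadcasts available at time $t+2$ are $\mathcal F_t$-measurable. So is $x_Z(t+1)=u_Z(t+1)+x_A(t)$, and hence so is $u_Z(t+2)$. The echo is $u_Z(t+2)+u_A(t+1)+s(t+1)$, as claimed. Agents $A$ and $A'$ have equal reactions, so the reply is $u_{A'}(t+2)-u_A(t+2)$. The only information that either has beyond $\mathcal F_t$ is $s(t+1)$. □

**Lemma B.2** (Schedules can follow any run). **(i)** If some run has weight 0, a schedule makes $x(t)=0$ from a fixed time on, for all initial states and gains. **(ii)** If the prefixes of length $\tau$ of an infinite run have weight $O(\lambda^\tau)$ with $\lambda\ge1$, a schedule achieves $\mathbb E\|x(t)\|^2=O\big(t^2(\lambda^2/3)^{t/2}\big)$ from every initial state.

*Proof.* Only the agents $A'$ act. Each echo then equals its input, and each reply is a multiple of its input chosen by the schedule. The registers at even times and at odd times evolve separately, and we use the same multipliers for both.

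To *execute* an enabled instruction $e$ at $c$, give the channels of $y$ the multipliers $a_e\nu(c+\delta_e)$, give $q_e$ the multiplier 1, and give the other selectors 0. Suppose that before the round $y=y_0\nu(c)$ and $y_0=\sum_{e'}a_{e'}q_{e'}$, and that $w_\Lambda=0$ or $c=c^\circ$. After the round,

$$p=p_0\nu(c),\qquad y=a_ep_0\nu(c+\delta_e),\qquad q_{e'}=p_0\mathbf 1[e'=e]. \tag{11}$$

Here $p_0$ is $\theta_1y_0+\theta_2w_\Lambda$ evaluated on the old registers. The two conditions on $y$ hold again, now at $c+\delta_e$. Moreover, every test satisfies $\alpha'_l=\kappa_l\alpha_l$ for a number $\kappa_l$ that depends only on $c$ and $e$. In the next round we give the second channel of $z_l$ the multiplier $\kappa_l$, which makes $z_l=0$. All unspecified multipliers are zero.

In round 1 use zero multipliers, so that $y=0$ and $q=0$. In rounds $2,\dots,\Lambda+3$ execute *wait*. Then execute the run. Every $z_l$ is zero from the end of round 3 on, and so $w_l=0$ from the end of round $3+l$ on. Eq. (11) therefore applies to every instruction of the run.

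(i) One round after an instruction of weight 0, all registers are zero. All later inputs vanish, and shortly afterwards so does $x$.

(ii) After $\tau$ instructions, $y_0$ is the product of a bounded variable, the weight of the prefix and $\tau$ independent gains. So $\mathbb Ey_0^2=O((\lambda^2/3)^\tau)$. Configurations have size $O(\tau)$, so every input and reply is at most $O(\tau)$ times the value of $|y_0|$ in one of the two preceding rounds. Each coordinate of $x$ is an input, or an input plus a reply. □

We repeatedly use the following bound, valid for $\vartheta$ uniform on $[-1,1]$ and constants $b\in\mathbb R$, $v\ne0$, $\zeta>0$:

$$\Pr\big(|b+\vartheta v|<\zeta|v|\big)\le\zeta. \tag{12}$$

**Lemma B.3** (A defect cannot be hidden). Let test $l$ have defect $D_l>0$ at time $t$. Under every wrapper, for all $\zeta>0$,

$$\Pr\big(|z_l(t+2)|<\zeta D_l\mid\mathcal F_t\big)\le\sqrt2\,\zeta,\qquad \mathbb E\big[z_l(t+2)^2\mid\mathcal F_t\big]\ge D_l^2/6.$$

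*Proof.* By Lemma B.1, $z_l(t+2)=\langle\theta,\alpha'_l\rangle-R(\langle\theta,\alpha_l\rangle)$ for some Borel function $R$. Choose a unit vector orthogonal to $\alpha_l$ whose inner product with $\alpha'_l$ is $D_l$. On each line in this direction, $z_l(t+2)$ is affine with slope $D_l$, so the event has length at most $2\zeta$. The square $[-1,1]^2$ has width at most $2\sqrt2$ and area 4, which gives the first bound. The second follows from $\int_0^{1/\sqrt2}2\zeta(1-\sqrt2\zeta)\,d\zeta=1/6$. □

### B.3 Tracking the stored configuration

Fix an integer $B\ge100$ that bounds $J$, $|E|$ and the absolute values of the entries of $c^\circ$ and of every $\delta_e$. Put

$$H_\tau=B(\tau+2),\qquad M_\tau=H_\tau^8.$$

Let $\pi$ be a run of length $\tau$ that ends at $c$. A block $v$ is *faithful to* $\pi$ if $v_0\ne0$ and, for $1\le j\le J$,

$$\Big|\frac{\bar v_j}{v_0}-c_j\Big|\le\frac12-\frac1{2(\tau+1)},\qquad \Big|\frac{\bar v_j}{v_0}-\Big(\frac{v_j}{v_0}\Big)^2\Big|\le\frac{H_\tau^{-6}}2. \tag{13}$$

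Every nonzero multiple of $\nu(c^\circ)$ is faithful to the empty run.

**Lemma B.4** (A legal step or a large defect). Let $v$ be faithful to a run $\pi$ of length $\tau$, let $b$ be any block, and let $\eta>0$. Put $p=b+\vartheta v$, with $\vartheta$ uniform on $[-1,1]$. Outside an event of probability at most $2M_\tau\eta$, the following holds for all $y$ and $q$ with $D\le\eta|v_0|$:

- $|p_0|\ge M_\tau\eta|v_0|$;
- there is an instruction $e$ such that $\pi e$ is a run and $|y_0-a_ep_0|\le2|p_0|/M_\tau$;
- if this instruction has $a_e\ne0$, then $y$ is faithful to $\pi e$.

*Proof.* By homogeneity take $v_0=1$. Write $H=H_\tau\ge200$, $M=H^8$ and $\varepsilon=H^{-3}$. The endpoint $c$ of $\pi$ has $c_j\le H-B$. So $v_j^2\le c_j+1\le H$, and $|v_j|\le H/14$.

*The exceptional event.* Let $\mathcal N_j$ be the set of $\vartheta$ for which some $\kappa$ satisfies

$$|p_j-\kappa p_0|\le\eta,\qquad|\bar p_j-\kappa p_j|\le\eta, \tag{14}$$

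together with $|\kappa-v_j|\ge\varepsilon$. Take $\vartheta,\vartheta'\in\mathcal N_j$ with witnesses $\kappa,\kappa'$, and define the linear form

$$\varphi(p)=\bar p_j-(\kappa+\kappa')p_j+\kappa\kappa'p_0=(\bar p_j-\kappa p_j)-\kappa'(p_j-\kappa p_0).$$

Then $|\varphi(b+\vartheta v)|\le\eta(1+|\kappa'|)$ and, symmetrically, $|\varphi(b+\vartheta'v)|\le\eta(1+|\kappa|)$. On the other hand,

$$\varphi(v)=(v_j-\kappa)(v_j-\kappa')+(\bar v_j-v_j^2),$$

and the last term is at most $\varepsilon^2/2$ in absolute value. So $|\varphi(v)|\ge|v_j-\kappa||v_j-\kappa'|/2$. Therefore

$$|\vartheta-\vartheta'|\le\frac{2\eta(2+|\kappa|+|\kappa'|)}{|v_j-\kappa||v_j-\kappa'|}\le2\eta\Big(\frac{2+2|v_j|}{\varepsilon^2}+\frac2\varepsilon\Big)\le H^7\eta.$$

The sets $\mathcal N_j$ are thus covered by $J\le H$ intervals of total probability at most $M\eta$. By Eq. (12), the event $|p_0|<M\eta$ also has probability at most $M\eta$. We exclude both.

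*The configuration is preserved.* Suppose $D\le\eta$. For each $j$, the curve test on $p$ provides a $\kappa$ satisfying Eq. (14), and now $|\kappa-v_j|<\varepsilon$. Divide $p,y,q$ by $p_0$, so that $p_0=1$ and the tolerance $\eta$ is replaced by at most $1/M$. Then

$$|\bar p_j-\bar v_j|\le|\bar p_j-\kappa^2|+|\kappa^2-v_j^2|+|v_j^2-\bar v_j|\le\frac{1+|\kappa|}M+\varepsilon(2|v_j|+\varepsilon)+\frac{\varepsilon^2}2\le\frac1{2H^2}. \tag{15}$$

*An instruction is selected.* By the sum test, some $e$ has $|q_e|\ge1/(2B)>2/M$. Each of its instruction tests has defect

$$\frac{|q_ef|}{\sqrt{q_e^2+f^2}}\ge\frac{\min(|q_e|,|f|)}{\sqrt2}.$$

So $|f|\le2/M$ for every form $f$ in Eq. (6). In particular $|y_0-a_e|\le2/M$. For each equation $c_j=g$ in the guard, Eqs. (13) and (15) give $|c_j-g|\le\frac12+\frac1{2H^2}+\frac2M<1$. Both numbers are integers, so the guard holds. If $a_e=0$, then $\delta_e=0$ and we are done.

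*The new block is faithful.* Let $a_e\ge1$, so that $|y_0|\ge1/2$. Fix $j$, and put $\xi=y_j/y_0$, $\bar\xi=\bar y_j/y_0$ and $\omega=\bar p_j+\delta_{e,j}$. We have $|\omega|\le H+1$. The first two forms in Eq. (6) give

$$|\bar\xi-\omega|\le\frac{4(1+|\omega|)}M\le\frac1{2H^2}.$$

With Eq. (15), the distance from $\bar\xi$ to $c_j+\delta_{e,j}$ exceeds $|\bar v_j-c_j|$ by at most $H^{-2}\le\frac1{2(\tau+1)}-\frac1{2(\tau+2)}$. This is the first condition in Eq. (13) at length $\tau+1$.

The curve test on $y$ gives $|\bar\xi-\xi^2|\le2\sqrt{1+\xi^2}/M$. Since $|\bar\xi|\le H+2$, this forces $1+\xi^2\le2H$. Using $H_{\tau+1}\le3H/2$, we obtain

$$|\bar\xi-\xi^2|\le H^{-7}\le H_{\tau+1}^{-6}/2,$$

which is the second condition. It also shows that $\bar\xi\ge-H^{-7}$. The integer $c_j+\delta_{e,j}$ is within $1/2$ of $\bar\xi$, so it is nonnegative. Hence $e$ is enabled. □

Lemma B.4 applies to a round in two ways, by Lemma B.1. If $y$ is faithful to $\pi$, we condition on $\mathcal F_t$ and $\theta_2$, and take $v=y$ and $\vartheta=\theta_1$. If $w_\Lambda\ne0$, we condition on $\mathcal F_t$ and $\theta_1$, and take $v=w_\Lambda\nu(c^\circ)$, $\vartheta=\theta_2$ and the empty run. In either case we call $v$ the *source* of the round.

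### B.4 Undecidability

*Proof of Theorem 4.3.* Fix a deterministic counter machine for which the following set $\mathcal H$ is undecidable: the $N$ such that the machine halts when started with $N^2$ in its first counter and zeros elsewhere. Code its initial control state as 0. Give its instructions weight 1, add *wait*, and add an instruction of weight 0 guarded by the halting state. Compile this program with $\Gamma=1$. The number of agents does not depend on $N$.

Let $K=128M_0$, which is computable from $N$. The algorithm outputs $8K$ times the compiled medium. Part (i) was shown in Section B.2, and part (ii) follows from Lemma B.2(i) and Eq. (2).

For (iii), let $N\notin\mathcal H$, so that no run has weight 0. Fix a wrapper for the compiled medium at severity 1. Let $V$ be the largest of the numbers

$$D_l,\quad|z_l|,\quad|w_l|\quad(1\le l\le\Lambda),\qquad |y_0|/M_{|\pi|}\quad(y\text{ faithful to }\pi).$$

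The maximum is attained, and $V\le C\|x\|$ for a constant $C$. Suppose $V>0$ at time $t$, and mark values after the round with a plus sign. We claim that

$$\Pr(V^+<\zeta V\mid\mathcal F_t)\le K\zeta\qquad(\zeta>0). \tag{16}$$

If $V=D_l$, this is Lemma B.3. If $V=|z_l|$, condition on $\theta_1$ and apply Eq. (12) to $w_l^+$. If $V=|w_l|$ with $l<\Lambda$, condition on $\theta_2$ and apply Eq. (12) to $w_{l+1}^+$.

In the remaining cases the round has a source $v$, faithful to a run of length $\tau$, with $M_\tau V\le M_0|v_0|$. Apply Lemma B.4 with $\eta=64\zeta V/|v_0|$. The exceptional event has probability at most $2M_\tau\eta\le K\zeta$. Outside it, either $D^+>64\zeta V$, or $y^+$ is faithful to a run of length $\tau+1$ and

$$V^+\ge\frac{|y_0^+|}{M_{\tau+1}}\ge\frac{M_\tau\eta|v_0|}{2M_{\tau+1}}\ge32\,(2/3)^8\,\zeta V\ge\zeta V.$$

This proves Eq. (16). It follows that $V^+>0$ almost surely, and

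$$\mathbb E\big[(V/V^+)^{1/2}\mid\mathcal F_t\big]\le\int_0^\infty\min(1,K/s^2)\,ds=2\sqrt K.$$

Let $V_k$ be the value at time $2k$. Assume that the coordinate $w_\Lambda$ of $x(0)$ is nonzero, so that $V_0>0$. Then $\mathbb EV_k^{-1/2}\le(2\sqrt K)^kV_0^{-1/2}$, and Markov's inequality gives

$$\Pr\big(V_k<(16K)^{-k}\big)\le2^{-k}V_0^{-1/2}.$$

By the Borel–Cantelli lemma, almost surely $\|x(2k)\|\ge C^{-1}(16K)^{-k}$ for all large $k$. By Eq. (2), passing to the output medium at severity $\sigma\ge1$ multiplies $x(2k)$ by $(8K\sigma)^{2k}\ge(64K)^k$. This proves (iii).

*Separate zones.* Let $h\ge2$. Add two agents to each channel. One receives the $\theta_1$ part of the input and the other the $\theta_2$ part. Agents $A$ and $A'$ now receive the sum of these two agents' actions through $W_0$. The two gains then act on disjoint sets of agents, and a round leads from time $t$ to time $t+3$.

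All broadcasts available up to time $t+3$ are $\mathcal F_t$-measurable. So are the actions of $A$ and $A'$ up to time $t+1$, and those of $Z$ up to time $t+2$. At time $t+2$, each of $A$ and $A'$ executes the input plus an $\mathcal F_t$-measurable constant. Lemma B.1 therefore holds with $t+3$ in place of $t+2$. The schedules of Lemma B.2 apply to each of the three residue classes of time, and the rest of the proof is unchanged, with $x(3k)$ in place of $x(2k)$. □

*Proof of Corollary 4.5.* Theorem 4.1 covers $h=0$ and $r\le1$. For $h\ge1$ and $r\ge2$, pad the media of Theorem 4.3 with zero matrices; the unused gains can be counted as part of the seed. An approximation of $1/\sigma_c$ within $1/3$ would decide $\mathcal H$. □

### B.5 Realisation of thresholds

*Proof of Theorem 4.4.* Multiplying a medium by a positive rational divides its threshold by that number. We may therefore assume that $(\sigma^\star)^4=3\cdot4^{-\beta}$ with $\beta\in(0,1)$. Put $\lambda=2^\beta$.

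The number $\beta$ can be computably approximated from above. So there are $N_0\ge1$ and computable positive integers $P_N,R_N$, for $N\ge N_0$, such that

$$\beta_N=\frac{P_N}{P_N+R_N}\ge\beta+\frac1N,\qquad\beta_N\to\beta.$$

*The program.* Start from $c^\circ=0$. After any number of waits, raise a counter one unit at a time to a freely chosen $N\ge N_0$. Then compute $P_N-1$ and $R_N-1$ in two counters, and empty a scratch counter. All these instructions have weight 2.

The program then repeats the following loop forever. It moves the first counter to the scratch counter and back, one unit per instruction. With the two zero tests, this takes $2P_N$ instructions, all of weight 2. It then does the same with the second counter, using $2R_N$ instructions of weight 1.

Consider a run of length $\tau$ that enters the loop after $T$ instructions, where $T\ge N$. Each pass begins with its instructions of weight 2, so

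$$\log_2a(\pi)\ge T+\beta_N(\tau-T)\ge\beta\tau+(1-\beta)T+\frac\tau T-1\ge\beta\tau+2\sqrt{(1-\beta)\tau}-1. \tag{17}$$

A run that has not entered the loop has $\log_2a(\pi)=\tau$ and satisfies the same final bound. For a run of length $\tau$, define

$$\Omega(\pi)=\frac{2(\tau+1)}{\tau+2}\cdot\frac{\lambda^\tau}{a(\pi)},\qquad\chi_\tau=(\tau+2)^{-2}.$$

The empty run has $\Omega=1$, and $\Omega(\pi e)=\Omega(\pi)\lambda/\big(a_e(1-\chi_\tau)\big)$. By Eq. (17), $\Omega(\pi)$ decays faster than every power of $|\pi|$, uniformly over runs. We can thus choose an integer $\Gamma$ with

$$\Gamma\ge18M_\tau\,\Omega(\pi)/\chi_\tau\quad\text{for every run }\pi,\text{ where }\tau=|\pi|. \tag{18}$$

Let $W$ be the medium compiled with this $\Gamma$. Section B.2 gives $\sigma_c(W,0)=\infty$. Fix $h\ge1$.

*Severities below $\sigma^\star$.* The infinite run with parameter $N$ has prefix weights $O(2^{\beta_N\tau})$. By Lemma B.2(ii) and Eq. (2), a schedule stabilises $W$ whenever $\sigma^44^{\beta_N}<3$. Letting $N\to\infty$ gives $\sigma_c(W,h)\ge\sigma^\star$.

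*Severities from $\sigma^\star$ on.* Fix a wrapper at severity 1. Let $Y$ be the largest of the numbers

$$\Gamma D_l,\quad3\Gamma|z_l|,\quad|w_l|\quad(1\le l\le\Lambda),\qquad\Omega(\pi)|y_0|\quad(y\text{ faithful to }\pi).$$

Again the maximum is attained and $Y\le C\|x\|$. We claim that

$$\mathbb E\big[(Y^+)^2\mid\mathcal F_t\big]\ge\frac{\lambda^2}3Y^2. \tag{19}$$

Assume $Y>0$. If $Y=\Gamma D_l$, Lemma B.3 gives the factor $9/6$. If $Y=3\Gamma|z_l|$, the conditional variance of $w_l^+$ gives the factor $4/3$. If $Y=|w_l|$ with $l<\Lambda$, that of $w_{l+1}^+$ does the same. These factors exceed $\lambda^2/3$, since $\lambda<2$.

Otherwise $Y=\Omega(\pi)|v_0|$ for a source $v$ faithful to a run $\pi$ of length $\tau$. Write $M=M_\tau$ and $\chi=\chi_\tau$, and apply Lemma B.4 with $\eta=3\Omega(\pi)/\Gamma$. By Eq. (18), the exceptional event has probability at most $\chi/3$. Outside it, either $\Gamma D^+>3Y$, or $y^+$ is faithful to a run $\pi e$ and $|y_0^+|\ge a_e(1-2/M)|p_0^+|$. Since $\lambda/(1-\chi)<3$, both alternatives give

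$$Y^+\ge\lambda Y\,\frac{1-2/M}{1-\chi}\,\min\big(1,|p_0^+/v_0|\big).$$

By Eq. (12), the square of the last factor has mean at least $\int_0^12\zeta(1-\zeta)\,d\zeta=1/3$. Removing the exceptional event lowers this mean by at most $\chi/3$. Hence

$$\mathbb E\big[(Y^+)^2\mid\mathcal F_t\big]\ge\frac{\lambda^2Y^2}3\cdot\frac{(1-2/M)^2}{1-\chi}\ge\frac{\lambda^2Y^2}3,$$

because $4/M\le\chi$. This proves Eq. (19).

If $w_\Lambda\ne0$ at time 0, then $Y(0)>0$. Eqs. (19) and (2) show that every wrapper at severity $\sigma$ has

$$\mathbb E\|x(2k)\|^2\ge C^{-2}\,Y(0)^2\,(\sigma/\sigma^\star)^{4k}.$$

This is not summable when $\sigma\ge\sigma^\star$. Therefore $\sigma_c(W,h)=\sigma^\star$. □
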